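# WHEN DO FITTED CURVES RECOVER THE REGRESSION BASIS? SHARP THRESHOLDS AND A UNIFORM LIMIT LAW FOR GAUSSIAN REGRESSORS

Claude

*Autonomous unpublished manuscript*

**Abstract:** To bootstrap a kernel regression with functional response, Ferraty, Van Keilegom and Vieu project on the eigenfunctions of the second moment operator $\widehat\Gamma_h$ of the fitted curves. They leave open how fast this operator approaches its target $\Gamma$. We show that it often does not converge to $\Gamma$ at all. We assume a bounded Lipschitz regression operator, homoscedastic errors with covariance $\Sigma\neq0$ and bounded conditional fourth moment, and a kernel lying between two positive constants on its support. The regressor is an infinite-dimensional Gaussian element of any separable Banach space, with small ball exponent $\phi$. The bandwidth may depend on the prediction point $\chi$ but not on the sample, and it obeys their condition for asymptotic normality at $\chi$. When $\chi$ is drawn from the law of the regressor, some such bandwidth makes $\widehat\Gamma_h$ consistent if and only if $\phi(h)=o(\log^3(1/h))$. If $\phi(h)/\log^3(1/h)\to\infty$, as for Brownian motion, every such bandwidth gives the limit law $\Gamma+U\Sigma$, with $U$ uniform on $[0,1]$. A rate polynomial in $h$ is attainable at almost every $\chi$ if and only if $\phi(h)=O(\log^2(1/h))$. Fitting the curves with bandwidth $16h$ restores the usual pointwise error bound for all these regressors.

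*Key words and phrases:* Data-driven basis, functional response, Gaussian measure, inconsistency, kernel estimator, lower bound, randomly centered small balls.

## 1. Introduction

Consider independent copies $(\mathcal X_i,\mathcal Y_i)$, $1\le i\le n$, of a pair of curves satisfying

$$\mathcal Y=r(\mathcal X)+\varepsilon,\qquad E(\varepsilon\mid\mathcal X)=0. \tag{1.1}$$

Ferraty, Van Keilegom and Vieu (2010), henceforth FVV, prove that the kernel estimator $\widehat r_h(\chi)$ is asymptotically normal at a fixed curve $\chi$, and they bootstrap its coordinates in an orthonormal basis. The best basis for representing $r(\mathcal X)$ consists of the eigenfunctions of $\Gamma=E\{r(\mathcal X)\otimes r(\mathcal X)\}$, where $f\otimes g=\langle f,\cdot\rangle g$. Put

$$\widehat\Gamma_h=\frac1n\sum_{i=1}^n\widehat r_h(\mathcal X_i)\otimes\widehat r_h(\mathcal X_i),\qquad \Gamma_n=\frac1n\sum_{i=1}^n r(\mathcal X_i)\otimes r(\mathcal X_i).$$

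Example 2 of FVV estimates the basis by the eigenfunctions of $\widehat\Gamma_h$, with the bandwidth $h$ that is used at $\chi$. Their Theorem 3 needs these eigenfunctions to converge, and their Proposition 2 assumes that

$$(nF_\chi(h))^{1/2}\,\|\widehat\Gamma_h-\Gamma_n\|_\infty=o(b/h)\quad\text{a.s.} \tag{1.2}$$

Here $F_\chi(h)$ is the probability of the ball of radius $h$ around $\chi$, and $b$ is a pilot bandwidth. Their Remark 1 leaves the size of $\widehat\Gamma_h-\Gamma_n$ open. It suggests either bounding $\widehat r_h-r$ uniformly or studying the average

$$L_h=\frac1n\sum_{i=1}^n r(\mathcal X_i)\otimes\{\widehat r_h(\mathcal X_i)-r(\mathcal X_i)\}.$$

The closest later result is the uniform rate for functional responses of Ferraty, Laksaci, Tadj and Vieu (2011). It applies to sets on which balls of equal radius have comparable probabilities. For an infinite-dimensional Gaussian regressor such sets are null (Remark 1 below). Krebs (2019) extends the bootstrap to the whole response space and to ergodic data, assuming that small ball probabilities factorize. The lower bounds of Mas (2012), Chowdhury and Chaudhuri (2020), Adcock, Maier and Parhi (2025) and Liu (2026) show that $r$ itself can only be estimated slowly. To our knowledge, none of these works determines the behavior of $\widehat\Gamma_h$ for such regressors.

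We show that the obstacle is not $L_h$ but a multiple of the error covariance. A bias of this type is classical for quadratic functionals in finite dimension (Hall and Marron, 1987; Doksum and Samarov, 1995), where it vanishes in the limit. Here it need not vanish. A bandwidth that puts many observations near $\chi$ may leave a positive fraction of the sample curves with no neighbor, and at those curves the fit reproduces the noise. For Gaussian regressors in any norm, we find the exact threshold for consistency, the limit law beyond it, and the exact threshold for a polynomial rate. No regularity of the small ball function is assumed.

The proofs rest on probabilities of randomly centered balls. Their first-order behavior is due to Dereich (2003) and Dereich and Lifshits (2005), and Dembo and Kontoyiannis (2002) treat normal fluctuations of the analogous quantity for stationary sequences. We prove the auxiliary estimates that we need in full, and credit their ingredients where they occur.

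Section 2 gives the assumptions, and Section 3 expands $\widehat\Gamma_h$ for a general regressor. Sections 4 and 5 treat consistency and rates for Gaussian regressors. Section 6 returns to the basis and gives examples, and Section 7 concludes. The proofs are in the Appendix.

## 2. The functional background

The regressor has law $\mu$ on a separable space $\mathcal E$ with a semi-metric $d$, which is symmetric and satisfies the triangle inequality. The response lies in a separable Hilbert space $\mathcal H$. We write $\|\cdot\|_\infty$ for the operator norm and $\|\cdot\|_2$ for the Hilbert–Schmidt norm. Convergence of operators refers to $\|\cdot\|_2$. Let $F_x(h)=P(d(\mathcal X,x)\le h)$, and let $K$ be the kernel. We use the following conditions.

- **(A1)** The operator $r$ is bounded and Lipschitz.
- **(A2)** $E(\varepsilon\otimes\varepsilon\mid\mathcal X)=\Sigma$ for a fixed $\Sigma\ne0$, and $E(\|\varepsilon\|^4\mid\mathcal X)$ is bounded.
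- **(A3)** $K$ vanishes outside $[0,1]$ and lies between two positive constants on $[0,1]$.
- **(G)** $\mathcal E$ is an infinite-dimensional separable Banach space, $d$ is its norm distance, and $\mu$ is a centered Gaussian measure with support $\mathcal E$.

Condition (C5) of FVV implies (A3). Full support in (G) is no restriction, since the support is a closed subspace and can replace $\mathcal E$. Under (G), put

$$\phi(h)=-\log F_0(h),\qquad \ell(h)=\log(1/h).$$

All comparisons between functions of $h$ refer to $h\downarrow0$.

A nonrandom sequence $h_n$ is called *admissible at* $\chi$ if $h_n\to0$ and

$$1\le nF_\chi(h_n)\le h_n^{-4}\quad\text{for all large }n. \tag{2.1}$$

Condition (C4) of FVV asks that $h\to0$, $nF_\chi(h)\to\infty$ and $nF_\chi(h)h^{2+2\alpha}\to0$, where $0<\alpha\le1$. It therefore implies admissibility. Under (G), the *balanced bandwidth* is the unique solution of $nF_\chi(h)=h^{-2}$. It satisfies (C4).

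## 3. Expansion of the fitted operator

The fitted curves are

$$\widehat r_h(\mathcal X_i)=\sum_{j=1}^nW_{ij}\mathcal Y_j,\qquad W_{ij}=\frac{K(d(\mathcal X_i,\mathcal X_j)/h)}{\sum_{l=1}^nK(d(\mathcal X_i,\mathcal X_l)/h)}.$$

Let $\kappa_n(h)=E\sum_jW_{1j}^2$.

**Theorem 1.** *Assume (A1)–(A3). There is a constant $C\ge1$ such that, for all $n\ge2$ and $h>0$,*

$$E\|L_h\|_2^2+E\|\widehat\Gamma_h-\Gamma_n-\kappa_n(h)\Sigma\|_2^2\le C\Big\{h^2+\frac1n+P\big(d(\mathcal X_1,\mathcal X_2)\le2h\big)\Big\} \tag{3.1}$$

*and*

$$E\frac1{1+nF_{\mathcal X}(h)}\le\kappa_n(h)\le E\min\Big\{1,\frac C{nF_{\mathcal X}(h)}\Big\}. \tag{3.2}$$

Under (G), the right side of (3.1) is $O(h^2)$ along every admissible sequence (Lemma 4). The average $L_h$ is then $O_P(h)$, and everything depends on $\kappa_n(h)$. By (3.2), this number involves the balls around all possible curves, whereas (2.1) controls only one ball.

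## 4. The threshold for consistency

We first keep $\chi$ fixed. Note that $\Gamma+\Sigma=E(\mathcal Y\otimes\mathcal Y)$ is the operator obtained with no smoothing at all.

**Theorem 2.** *Assume (A1)–(A3) and (G). For $\mu$-almost every $\chi$, the following statements hold for every sequence $h_n$ admissible at $\chi$.*

*(i) If $\limsup\phi/\ell^3>0$, then $\widehat\Gamma_{h_n}\to\Gamma+\Sigma$ in probability along a subsequence.*

*(ii) If $\phi/\ell^3\to\infty$, then the limits in probability of subsequences of $\widehat\Gamma_{h_n}$ are exactly the operators $\Gamma+u\Sigma$, $0\le u\le1$.*

In prediction, $\chi$ is a new curve with law $\mu$, independent of the sample. An *admissible rule* is a sequence of measurable functions $h_n(\chi)$ that is admissible at $\mu$-almost every $\chi$. It may use full knowledge of the model.

**Theorem 3.** *Assume (A1)–(A3) and (G), and let $\chi\sim\mu$ be independent of the sample.*

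*(i) An admissible rule with $\widehat\Gamma_{h_n(\chi)}\to\Gamma$ in probability exists if and only if $\phi=o(\ell^3)$. In that case the balanced bandwidth is such a rule.*

*(ii) If $\phi/\ell^3\to\infty$, then every admissible rule satisfies*

$$\widehat\Gamma_{h_n(\chi)}\xrightarrow{\mathcal L}\Gamma+U\Sigma,\qquad U\text{ uniform on }[0,1].$$

The law of $U$ depends on neither the Gaussian measure, the norm, the kernel nor the rule. The reason is that $\log F_{\mathcal X}(h)$ fluctuates much more than the range $4\ell(h)$ allowed by (2.1). To first order, a sample curve is then isolated exactly when its ball is less probable than the ball around $\chi$. The isolated fraction is the normalized rank of $\chi$, which is uniform.

## 5. The threshold for a rate

Condition (1.2) concerns rates, and these are lost before consistency is.

**Theorem 4.** *Assume (A1)–(A3) and (G).*

*(i) Suppose that $\limsup\phi/\ell^2=\infty$. For $\mu$-almost every $\chi$, every sequence admissible at $\chi$ has a subsequence along which*

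$$h_n^{-a}\|\widehat\Gamma_{h_n}-\Gamma_n\|_\infty\xrightarrow{P}\infty\quad\text{for every }a>0.$$

*(ii) Suppose that $\phi=O(\ell^2)$. There is an $a>0$ such that, for $\mu$-almost every $\chi$, the balanced bandwidth gives $\|\widehat\Gamma_h-\Gamma_n\|_2=O_P(h^a)$.*

*(iii) Suppose that $\phi=o(\ell^2)$. For every $\chi$, the balanced bandwidth gives $\|\widehat\Gamma_h-\Gamma_n\|_2=O_P(h)$. If in addition*

$$E(\|\varepsilon\|^k\mid\mathcal X)\le k!\,c_0^k\quad\text{for some }c_0\text{ and all }k\ge2, \tag{5.1}$$

*then, for $\mu$-almost every $\chi$, this norm is $o(h^a)$ almost surely for every $a<1$.*

Both lower bounds come from using one bandwidth for two purposes. A universal constant factor is enough to remove them.

**Theorem 5.** *Assume (A1)–(A3) and (G). There is a constant $C$ such that, for all $\chi\in\mathcal E$, $n\ge2$ and $h>0$,*

$$E\|\widehat\Gamma_{16h}-\Gamma_n\|_2^2\le C\Big\{h^2+\frac1{nF_\chi(h)}\Big\}.$$

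In particular, if $nF_\chi(h)h^2=O(1)$ and $b/h\to\infty$, then (1.2) holds in probability with $\widehat\Gamma_{16h}$ in place of $\widehat\Gamma_h$. The factor 16 has not been optimized.

## 6. Data-driven basis

The first corollary concerns the convergence required in Theorem 3 of FVV. The second concerns the hypothesis of their Proposition 2.

**Corollary 1.** *Assume (A1)–(A3), (G) and $\limsup\phi/\ell^3>0$. Let $e$ be a unit eigenfunction of $\Gamma$ that is not an eigenfunction of $\Sigma$. For $\mu$-almost every $\chi$ and every sequence admissible at $\chi$, no sequence of unit eigenfunctions of $\widehat\Gamma_{h_n}$ converges to $e$ in probability.*

**Corollary 2.** *Assume (A1)–(A3) and (G), and use the balanced bandwidth. The following statements hold for $\mu$-almost every $\chi$.*

*(i) If $\limsup\phi/\ell^2=\infty$, then (1.2) fails, even in probability, for every pilot bandwidth obeying the requirement $b^{1+\alpha}(nF_\chi(h))^{1/2}\to0$ of FVV, where $0<\alpha\le1$.*

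*(ii) If $\phi=o(\ell^2)$ and (5.1) holds, then (1.2) holds whenever $b\ge h^a$ for some $a<1$.*

**Example 1.** Let $\mathcal X$ be Brownian motion in $C[0,1]$, for which $\phi(h)\sim\pi^2/(8h^2)$. Take orthonormal $f_1,f_2\in\mathcal H$ and set

$$r(x)=c\sin(x(1))f_1,\qquad \varepsilon=\zeta(f_1+f_2).$$

Here $\zeta$ is standard normal and independent of $\mathcal X$, and $c$ is chosen so that $\Gamma=f_1\otimes f_1$. On the span of $f_1,f_2$,

$$\Gamma+u\Sigma=\begin{pmatrix}1+u&u\\u&u\end{pmatrix}.$$

Its top eigenvalue is simple. By Theorem 3(ii), under every admissible rule, the angle between the first estimated direction and the true direction $f_1$ converges in law to $\frac12\arctan(2U)$.

**Example 2.** Let $\mathcal E$ be a Hilbert space, and let $\lambda_j$ be the covariance eigenvalues of $\mathcal X$. With $\zeta$ standard normal,

$$\prod_jP\big(\lambda_j^{1/2}|\zeta|\le h/(2j)\big)\le F_0(h)\le\prod_j\min(1,h\lambda_j^{-1/2}).$$

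Hence $\phi/\ell^3\to\infty$ whenever the eigenvalues decay polynomially. For $\lambda_j=\exp(-j^\beta)$, the same bounds give $\phi\asymp\ell^{1+1/\beta}$. With the balanced bandwidth, and in the senses of Theorems 3 and 4, all the regimes occur.

| Decay | Behavior of $\widehat\Gamma_h$ |
|---|---|
| $0<\beta<1/2$ | limit law $\Gamma+U\Sigma$ |
| $\beta=1/2$ | inconsistent |
| $1/2<\beta<1$ | consistent, with no rate polynomial in $h$ |
| $\beta=1$ | error $O_P(h^a)$ for some $a>0$ |
| $\beta>1$ | error $O_P(h)$ |

**Remark 1.** The uniform approach assumes that $c\,g(h)\le F_x(h)\le C\,g(h)$ for all $x$ in a set $S$ and all small $h$. This confines $\log F_x(h)$, $x\in S$, to an interval of bounded length. Under (G), Lemma 2 shows that the probability of any such interval tends to zero, so $\mu(S)=0$.

## 7. Conclusions

For Gaussian regressors under (A1)–(A3), the estimate sought by FVV is available below the threshold $\log^2(1/h)$. Above that threshold no admissible bandwidth gives a polynomial rate at a typical $\chi$, and from $\log^3(1/h)$ onward none gives consistency. Computing the basis with bandwidth $16h$ avoids both obstructions.

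These lower bounds concern the estimator $\widehat\Gamma_h$ and are not minimax bounds. They do not show that bootstrap intervals along an inconsistent basis lose coverage. We have not examined the other bootstrap conditions of FVV, nor bandwidths selected from the sample. The simulations of FVV use a four-dimensional projection semi-metric, which is outside (G).

## 8. Appendix: Proofs

The letters $c$ and $C$ denote positive constants that may change from line to line.

**Proof of Theorem 1.** Write $\widehat r_h(\mathcal X_i)=\bar r_i+\eta_i$, where

$$\bar r_i=\sum_jW_{ij}r(\mathcal X_j),\qquad \eta_i=\sum_jW_{ij}\varepsilon_j,$$

and put $w_i=\sum_jW_{ij}^2$. By (A1),

$$\|\bar r_i-r(\mathcal X_i)\|+\|\bar r_i\otimes\bar r_i-r(\mathcal X_i)\otimes r(\mathcal X_i)\|_2\le Ch. \tag{8.1}$$

Let $\Pi$ be the proportion of the $n^2$ pairs $(i,l)$ with $d(\mathcal X_i,\mathcal X_l)\le2h$. Then $E\Pi\le n^{-1}+P(d(\mathcal X_1,\mathcal X_2)\le2h)$.

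Condition on the regressors. Each $\eta_i$ is centered with covariance $w_i\Sigma$, and its fourth moment is bounded by Jensen's inequality. Hence the operators

$$T_i=\bar r_i\otimes\eta_i+\eta_i\otimes\bar r_i+\eta_i\otimes\eta_i-w_i\Sigma$$

are centered with bounded second moments. If $d(\mathcal X_i,\mathcal X_l)>2h$, then $T_i$ and $T_l$ involve disjoint sets of errors and are conditionally independent. Expanding the square gives $E\|n^{-1}\sum_iT_i\|_2^2\le C\,E\Pi$. The same argument applies to $r(\mathcal X_i)\otimes\eta_i$.

In view of (8.1), it remains to bound the variance of $\bar w=n^{-1}\sum_iw_i$, whose mean is $\kappa_n(h)$. Delete observation $j$. For $i\ne j$, the remaining weights in row $i$ are divided by $1-W_{ij}>0$. The row moves by $2W_{ij}$ in the $\ell^1$ norm, so $w_i$ changes by at most $4W_{ij}$. Thus $\bar w$ is within $(1+4c_j)/n$ of a function that does not depend on $\mathcal X_j$, where $c_j=\sum_iW_{ij}$. Moreover,

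$$\sum_jc_j^2=\sum_{i,l}\sum_jW_{ij}W_{lj}\le n^2\Pi .$$

The Efron–Stein inequality gives $\operatorname{Var}\bar w\le2/n+32E\Pi$. This proves (3.1).

Let $N_i$ count the indices $j$, including $i$, with $d(\mathcal X_i,\mathcal X_j)\le h$. By (A3),

$$1/N_i\le w_i\le\min(1,C/N_i). \tag{8.2}$$

Given $\mathcal X_1$, the variable $N_1-1$ is binomial with parameters $n-1$ and $p=F_{\mathcal X_1}(h)$. So $E(1/N_1\mid\mathcal X_1)=\{1-(1-p)^n\}/(np)\le1/(np)$. Jensen's inequality bounds this expectation below by $1/(1+np)$. This proves (3.2). $\square$

From now on we assume (G), and $\Phi$ is the standard normal distribution function. We use log-concavity of Gaussian measures, the Cameron–Martin formula, and the Gaussian Poincaré and logarithmic Sobolev inequalities. We also use the almost surely convergent expansion $\mathcal X=\sum_j\xi_j(\mathcal X)v_j$. Here $(v_j)$ is an orthonormal basis of the Cameron–Martin space, and the $\xi_j$ are continuous linear functionals that are independent and standard normal under $\mu$. All of these are in Bogachev (1998). Three further results are needed.

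- **(F1)** (Ehrhard, 1983.) If $f$ is continuous and convex on $\mathcal E$, then $y\mapsto\Phi^{-1}(\mu(f\le y))$ is concave.
- **(F2)** (Hargé, 2004.) If $G$ is standard normal in $\mathbb R^J$, $A$ is a symmetric convex body and $f$ is convex, then $E(f(G)\mid G\in A)\le Ef(G)$.
- **(F3)** (Cordero-Erausquin, Fradelizi and Maurey, 2004.) For such $G$ and $A$, the function $s\mapsto\log P(G\in e^sA)$ is concave.

Put $\psi_h(x)=-\log F_x(h)$. This function is finite, and it is jointly convex in $(x,h)$ by log-concavity. It is therefore continuous in $h$, and hence in $x$ by the triangle inequality. It is even in $x$, so $\psi_h(x)\ge\phi(h)$. Define

$$m(h)=E\psi_h(\mathcal X),\qquad\sigma^2(h)=\operatorname{Var}\psi_h(\mathcal X),\qquad D(h)=\phi(h/4)-\phi(h).$$

In the next lemma, (a) is a nonasymptotic relative of the bound $2\phi(h/2)$ of Dereich and Lifshits (2005). Part (b) uses the Herbst argument, as in Aida, Masuda and Shigekawa (1994). Part (d) follows the principle of Chatterjee (2009) that a small Hessian forces normality. Its proof uses a martingale embedding, a method applied to normal approximation by Eldan, Mikulincer and Zhai (2020).

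**Lemma 1.** *For every $h>0$:*

*(a) $\phi(h)\le m(h)\le\phi(h/4)$.*

*(b) $\log E\exp\{\theta(\psi_h(\mathcal X)-m(h))\}\le\theta^2D(h)/(1-\theta)$ for all real $\theta<1$.*

*(c) $D(32h)/36\le\sigma^2(h)\le2\{m(h)-\phi(h)\}\le2D(h)$.*

*(d) $|Ef(\psi_h(\mathcal X)-m(h))-Ef(\sigma(h)\zeta)|\le\pi/2$ for every 1-Lipschitz $f$, where $\zeta$ is standard normal.*

**Proof.** *Step 1: reduction to finite dimension.* Truncate the expansion of $\mathcal X$ after $J$ terms. Spheres are $\mu$-null, because $F_x$ is continuous. Hence, as $J\to\infty$, the truncated versions of $\phi(h)$ converge to $\phi(h)$, and those of $\psi_h(\mathcal X)$ converge almost surely to $\psi_h(\mathcal X)$. Once (a) and (b) are known for the truncations, they bound an exponential moment uniformly in $J$. The convergence then holds in $L^2$, and all four statements pass to the limit, with Fatou's lemma for (b).

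We may thus work with a standard normal vector $G$ in $\mathbb R^J$, with law $\gamma$, and a symmetric convex body $A$ as unit ball. We write $|\cdot|$ and $\operatorname{dist}$ for the Euclidean norm and distance. Then

$$\psi(x):=-\log\gamma(x+hA)=\tfrac12|x|^2-\Lambda(x),\qquad\Lambda(x)=\log\int_{hA}e^{\langle x,y\rangle}\gamma(dy).$$

Both $\psi$ and $\Lambda$ are smooth, even and convex, and $\nabla\Lambda(x)$ is an average of points of $hA$. Therefore

$$0\le\nabla^2\psi\le I,\qquad x-\nabla\psi(x)\in hA. \tag{8.3}$$

Since $\phi(h)\le\psi(x-\nabla\psi(x))\le\psi(x)-\frac12|\nabla\psi(x)|^2$, we also have

$$|\nabla\psi|^2\le2\{\psi-\phi(h)\}. \tag{8.4}$$

Let $G_t$ have the law of $G$ given $G\in tA$. Rescaling the integral $\gamma(tA)$ and differentiating gives

$$\delta(t):=-t\phi'(t)=J-E|G_t|^2 .$$

Convexity of $\phi$ yields

$$\tfrac13\{\phi(t)-\phi(4t)\}\le\delta(t)\le2\{\phi(t/2)-\phi(t)\}. \tag{8.5}$$

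*Step 2: upper bounds.* Applying (F2) to $\Lambda$ gives $m(h)\le E\psi(G_{h/2})+\delta(h/2)/2$. The set $G_{h/2}+hA$ contains $(h/2)A$, so $\psi(G_{h/2})\le\phi(h/2)$. Together with (8.5), this proves (a). The Poincaré inequality and (8.4) then give the upper bounds in (c).

Let $H(\theta)=\log E\exp\{\theta(\psi(G)-\phi(h))\}$. It is finite for $\theta<1$, since $0\le\psi(x)-\phi(h)\le|x|^2/2$. The logarithmic Sobolev inequality and (8.4) give $\theta H'-H\le\theta^2H'$. Thus $(1-\theta)H(\theta)/\theta$ is nonincreasing, and its limit at zero is $m(h)-\phi(h)$. For either sign of $\theta$ it follows that

$$H(\theta)\le\frac{\theta}{1-\theta}\{m(h)-\phi(h)\}.$$

Subtracting $\theta\{m(h)-\phi(h)\}$ and using (a) proves (b).

*Step 3: normal approximation.* Let $B$ be Brownian motion in $\mathbb R^J$, and put

$$u_s(x)=E\nabla\psi(x+B_{1-s}),\qquad M_s=\int_0^s\langle u_t(B_t),dB_t\rangle,\qquad q(s)=E|u_s(B_s)|^2.$$

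Itô's formula gives $M_1=\psi(B_1)-m(h)$, so $\sigma^2(h)=\int_0^1q$. The process $u_s(B_s)$ is a martingale, so $q$ is nondecreasing. By (8.3), $u_s$ is 1-Lipschitz and $x-u_s(x)\in hA$. With $R(t)=E\operatorname{dist}(G,tA)^2$, these two facts give, for $0<s\le1$,

$$\operatorname{Var}|u_s(B_s)|^2\le4s\,q(s),\qquad q(s)\ge sR(h/\sqrt s)>0. \tag{8.6}$$

The first bound is the Poincaré inequality for $B_s$.

Let $\tau(s)=\int_s^1q\ge(1-s)q(s)$ and $f_\tau(y)=Ef(y+\sqrt\tau\zeta)$. Then $|f_\tau''|\le\tau^{-1/2}$. Itô's formula for $f_{\tau(s)}(M_s)$ on $[0,1)$ gives

$$Ef(M_1)-Ef(\sigma(h)\zeta)=\frac12\int_0^1E\Big[f''_{\tau(s)}(M_s)\big\{|u_s(B_s)|^2-q(s)\big\}\Big]ds.$$

By (8.6), its absolute value is at most $\int_0^1\{s/(1-s)\}^{1/2}ds=\pi/2$. This proves (d).

*Step 4: lower bound on the variance.* The function $R$ is nonincreasing. Integrating the second bound of (8.6) over $[1/4,1]$ gives

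$$\sigma^2(h)\ge\tfrac{15}{32}R(2h). \tag{8.7}$$

We now compare $R$ with $\delta$. Let $V\sim N(0,\frac34I)$ be independent of everything else, and put

$$g(x)=\tfrac12\operatorname{dist}(x,2tA)^2,\qquad\tilde g(x)=Eg(x+V).$$

The function $g$ is even and convex, and $x-\nabla g(x)$ is the projection of $x$ on $2tA$. Hence $\tilde g$ is smooth, even and convex, and $x-\nabla\tilde g(x)\in2tA$.

The vector field $v(x)=2\nabla\tilde g(x)-x$ therefore satisfies $x-v(x)\in4tA$. Its outward normal component on the boundary of $4tA$ is thus nonnegative. Apply the divergence theorem on $4tA$ to $v$ times the Gaussian density. Since $\langle x,\nabla\tilde g(x)\rangle\ge0$, we obtain

$$0\le E\{\operatorname{div}v(G_{4t})-\langle G_{4t},v(G_{4t})\rangle\}\le2E\Delta\tilde g(G_{4t})-\delta(4t).$$

Gaussian integration by parts, convexity and $g\ge0$ give

$$\tfrac34\Delta\tilde g(x)=E\langle V,\nabla g(x+V)\rangle\le Eg(x+2V).$$

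By (F2), $Eg(G_{4t}+2V)\le Eg(G+2V)=Eg(2G)=2R(t)$. Altogether, $\delta(4t)\le\frac{16}3R(t)$. Now (8.5) and (8.7) yield

$$D(32h)\le3\delta(8h)\le16R(2h)\le36\sigma^2(h).\qquad\square$$

Write $Z_h(x)=\{\psi_h(x)-m(h)\}/\sigma(h)$.

**Lemma 2.** *(a) $D$ is nonincreasing, $\sigma(h)\to\infty$, and $F_0(h)=O(h^J)$ for every $J$.*

*(b) Let $k\in\{2,3\}$. If one of the ratios $\phi/\ell^k$, $D/\ell^{k-1}$, $\sigma^2/\ell^{k-1}$ tends to zero, stays bounded, or tends to infinity, then the other two do the same.*

*(c) $\sup_y|P(Z_h(\mathcal X)\le y)-\Phi(y)|\to0$.*

*(d) For all small $h$ and all $y\ge1$, $P(Z_h(\mathcal X)>y)\ge\Phi(-2y)$.*

**Proof.** On the centered ball of radius $h$, the independent normal variables $\xi_1,\dots,\xi_J$ are all $O(h)$. So $F_0(h)=O(h^J)$ and $\phi/\ell\to\infty$. By (F3) and truncation, $s\mapsto\phi(e^{-s})$ is convex. Hence $D$ is nonincreasing and, for $h\le1/4$,

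$$\frac{\phi(h)-\phi(1)}{\ell(h)}\le\frac{D(h)}{\log4}\le\frac{\phi(h^2)}{\ell(h)}.$$

With Lemma 1(c), this proves (a) and (b). Part (c) follows from Lemma 1(d) after division by $\sigma(h)$.

By (F1), the function $\Psi(y)=\Phi^{-1}(P(Z_h(\mathcal X)\le y))$ is concave. By (c), for small $h$ we have $\Psi(1)\le2$ and $\Psi(1)-\Psi(0)\le2$. Thus $\Psi(y)\le2y$ for all $y\ge1$, which is (d). $\square$

The next argument adapts the zero-one law in Proposition 3.3 of Dereich and Lifshits (2005).

**Lemma 3.** *Let $t_k,t_k'\to0$ and $z'<z$. For $\mu$-almost every $\chi$, the inequalities $Z_{t_k}(\chi)<z$ and $Z_{t_k'}(\chi)>z'$ hold simultaneously for infinitely many $k$. In particular, $\liminf_kZ_{t_k}(\chi)=-\infty$ almost everywhere.*

**Proof.** For a finite sum $v=\sum a_jv_j$, put $\xi=\sum a_j\xi_j$. The Cameron–Martin formula gives

$$|\psi_h(x+v)-\psi_h(x)|\le|\xi(x)|+h\|\xi\|+\tfrac12\sum a_j^2 .$$

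Since $\sigma(h)\to\infty$, the function

$$T(x)=\limsup_k\min\{z-Z_{t_k}(x),\,Z_{t'_k}(x)-z'\}$$

is invariant under all such shifts. By Kolmogorov's zero-one law it is constant almost everywhere. Take $\epsilon=(z-z')/3$. By Lemma 2(c), the $k$th minimum is at least $\epsilon$ with probability at least $\Phi(z-\epsilon)-\Phi(z'+\epsilon)-o(1)$. Thus $T\ge\epsilon$ with positive probability, and hence almost everywhere. For the last assertion, let $z$ run through the negative integers. $\square$

Define

$$p_n(h)=P(nF_{\mathcal X}(h)<1),\qquad z_n(h)=\frac{\log n-m(h)}{\sigma(h)}.$$

Then $p_n(h)=P(Z_h(\mathcal X)>z_n(h))$, and $p_n$ is nonincreasing in $h$.

**Lemma 4.** *Assume also (A1)–(A3). Then $\kappa_n(h)\ge p_n(h)/2$. Along any sequence admissible at some $\chi$,*

$$\|\widehat\Gamma_{h_n}-\Gamma_n-\kappa_n(h_n)\Sigma\|_2=O_P(h_n), \tag{8.8}$$

$$\|\widehat\Gamma_{h_n}-\Gamma-p_n(h_n)\Sigma\|_2=o_P(1). \tag{8.9}$$

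**Proof.** The first claim follows from (3.2). By (2.1), $1/n\le F_\chi(h_n)\le F_0(h_n)$. Also $P(d(\mathcal X_1,\mathcal X_2)\le2h)\le F_0(2h)$. So the right side of (3.1) is $O(h_n^2)$, which gives (8.8).

Both integrands in (3.2) differ from the indicator of $\{nF_{\mathcal X}(h)<1\}$ by at most $C\exp(-|\psi_h(\mathcal X)-\log n|)$. Hence

$$|\kappa_n(h)-p_n(h)|\le Ce^{-\sqrt{\sigma(h)}}+C\,P\big(|Z_h(\mathcal X)-z_n(h)|\le\sigma(h)^{-1/2}\big).$$

By Lemma 2, this tends to zero as $h\to0$, uniformly in $n$. Since $E\|\Gamma_n-\Gamma\|_2^2\le C/n$, we obtain (8.9). $\square$

Two consequences of monotonicity will be used repeatedly. Whenever the inequalities in (2.1) hold,

$$nF_\chi(t)<1\ \Rightarrow\ h_n>t,\qquad\qquad nF_\chi(t)>t^{-4}\ \Rightarrow\ h_n<t. \tag{8.10}$$

First, given $t_k\to0$, set $n_k=\lfloor t_k^{-4}/F_\chi(t_k)\rfloor+1$. Then $n_k\to\infty$ and, for large $k$,

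$$h_{n_k}<t_k,\qquad z_{n_k}(t_k)\le Z_{t_k}(\chi)+\frac{4\ell(t_k)+1}{\sigma(t_k)}. \tag{8.11}$$

Second, fix $z\in\mathbb R$. The functions $m$ and $\sigma$ are continuous by dominated convergence. Since $\sigma^2\le2m$, we have $m(h)+z\sigma(h)\to\infty$. So for large $n$ there is a $t=t_n(z)\in(0,1]$ with $m(t)+z\sigma(t)=\log n$, and necessarily $t_n(z)\to0$. For this $t$,

$$p_n(t)\to\Phi(-z),\qquad\log\{nF_\chi(t)\}=\sigma(t)\{z-Z_t(\chi)\}. \tag{8.12}$$

Thus (8.10) gives

$$\begin{aligned}Z_t(\chi)>z\ &\Rightarrow\ p_n(h_n)\le p_n(t),\\ Z_t(\chi)<z-4\ell(t)/\sigma(t)\ &\Rightarrow\ p_n(h_n)\ge p_n(t).\end{aligned} \tag{8.13}$$

**Proof of Theorem 2.** (i) By Lemma 2(b), there is a sequence $t_k\to0$ with $\ell(t_k)\le C\sigma(t_k)$. By Lemma 3, for almost every $\chi$ we can pass to a subsequence with $Z_{t_k}(\chi)\to-\infty$. Then (8.11) gives $p_{n_k}(h_{n_k})\ge p_{n_k}(t_k)\to1$. Apply (8.9).

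(ii) Now $\ell/\sigma\to0$. Fix rationals $z'<z$. By Lemma 3, for almost every $\chi$ there are infinitely many $n$ with

$$Z_{t_n(z)}(\chi)<(z+z')/2\quad\text{and}\quad Z_{t_n(z')}(\chi)>z'.$$

By (8.12) and (8.13), the sequence $p_n(h_n)$ has a limit point in $[\Phi(-z),\Phi(-z')]$. Its set of limit points is closed, so it equals $[0,1]$. Apply (8.9) again. In both parts, the exceptional null set was chosen without reference to $h_n$. $\square$

**Proof of Theorem 3.** For an admissible rule, the inequalities in (2.1) hold with probability tending to one. Conditioning on $\chi$ and using dominated convergence shows that (8.9) remains valid. It therefore suffices to study $P_n=p_n(h_n(\chi))$.

We start with (ii). Let $0<u<1$, and choose $z$ with $\Phi(-z)=u$. Since $\ell/\sigma\to0$, the two events on the left of (8.13) have limiting probabilities $u$ and $1-u$. Hence, for every $\epsilon>0$,

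$$\liminf_nP(P_n\le u+\epsilon)\ge u,\qquad\liminf_nP(P_n\ge u-\epsilon)\ge1-u.$$

So $P_n$ converges in law to $U$.

For (i), suppose first that $\phi=o(\ell^3)$, so that $\sigma=o(\ell)$. By (8.12), with $t=t_n(z)$, we have $nF_\chi(t)<t^{-2}$ with probability tending to one. On this event the balanced bandwidth exceeds $t$, so $P_n\le p_n(t)\to\Phi(-z)$. As $z$ is arbitrary, $P_n\to0$ in probability.

Otherwise, take $t_k\to0$ with $\ell(t_k)\le C\sigma(t_k)$, and consider the sample sizes $n=\lceil e^{m(t_k)}\rceil$. Then $p_n(t_k)\to1/2$. The event $Z_{t_k}(\chi)<-4C$ has limiting probability $\Phi(-4C)>0$, and it implies $nF_\chi(t_k)>t_k^{-4}$. By (8.10), every admissible rule has $P_n\ge1/3$ with probability bounded away from zero along these sample sizes. Since $\Sigma\ne0$, the rule is inconsistent. $\square$

For the upper bounds, put $\nu_n(t)=E\min\{1,1/(nF_{\mathcal X}(t))\}$. By (3.2), $\kappa_n\le C\nu_n$. For $0<\theta<1$, the inequality $\min(1,x)\le x^\theta$ and Lemma 1(b) give

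$$\nu_n(t)\le n^{-\theta}\exp\Big\{\theta m(t)+\frac{\theta^2}{1-\theta}D(t)\Big\}. \tag{8.14}$$

**Proof of Theorem 4.** (i) By Lemma 2(b), choose $t_k\to0$ with $\sigma^2(t_k)/\ell(t_k)\to\infty$. For almost every $\chi$, pass to a subsequence with $Z_{t_k}(\chi)\le0$, and take $n_k$ as in (8.11). Put

$$y_k=1+\{4\ell(t_k)+1\}/\sigma(t_k),$$

so that $y_k^2=o(\ell(t_k))$. Lemmas 4 and 2(d) give

$$\kappa_{n_k}(h_{n_k})\ge\tfrac12p_{n_k}(t_k)\ge\tfrac12\Phi(-2y_k)\ge e^{-Cy_k^2}.$$

For every $\epsilon>0$, the right side eventually exceeds $t_k^\epsilon$, and hence $h_{n_k}^\epsilon$. By (8.8), $\|\widehat\Gamma_{h_n}-\Gamma_n\|_\infty\ge\kappa_n(h_n)\|\Sigma\|_\infty-O_P(h_n)$, and the claim follows.

(ii) Here $D=O(\ell)$. Apply Lemma 1(b) at $\pm\theta$, for a small fixed $\theta>0$. Markov's inequality yields a $c>0$ such that, for small $h$,

$$P\big(|\psi_h(\mathcal X)-m(h)|>\ell(h)/4\big)\le2h^c. \tag{8.15}$$

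Let $s_j=e^{-\sqrt j}$. By the Borel–Cantelli lemma, for almost every $\chi$ and all large $j$,

$$|\psi_{s_j}(\chi)-m(s_j)|\le\ell(s_j)/4. \tag{8.16}$$

For $s_{j+1}\le h\le s_j$, convexity of $m$ and Lemma 1(a) give

$$m(h)-m(s_j)\le\frac{s_j-h}{h/2}\{m(h/2)-m(h)\}\le o(1)\{D(h)+D(h/4)\}=o(\ell(h)).$$

Since $\psi_h(\chi)\ge\psi_{s_j}(\chi)$, it follows that $\psi_h(\chi)\ge m(h)-\ell(h)/2$ for all small $h$. At the balanced bandwidth, therefore,

$$\log n=\psi_h(\chi)+2\ell(h)\ge m(h)+\tfrac32\ell(h).$$

By (8.15), $\nu_n(h)\le2h^c+h$. Now (8.8) gives the result with $a=\min(c,1)$.

(iii) Here $D=o(\ell)$. At the balanced bandwidth, $n\ge h^{-2}e^{\phi(h)}$ for every $\chi$. Since $m\le\phi+D$, (8.14) gives

$$\nu_n(h)\le h^{2\theta}\exp\{\theta D(h)/(1-\theta)\}\quad\text{for all }0<\theta<1.$$

Thus $\nu_n(h)\le h^{2-o(1)}$, and (8.8) gives the rate $O_P(h)$.

For the almost sure statement, (8.16) and Lemma 1(a) show that $\log n=O(\ell^2(h))$ for almost every $\chi$. We use Bernstein's inequality in Hilbert space (Pinelis and Sakhanenko, 1986) in the following form. If independent centered $\zeta_j$ satisfy $\sum_jE\|\zeta_j\|^k\le k!\,v^k$ for all $k\ge2$, then

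$$P\Big(\big\|\sum_j\zeta_j\big\|\ge vs\Big)\le2\exp\{-s^2/(4+2s)\}.$$

Apply it conditionally to each $\eta_i$, with $v=c_0w_i^{1/2}$ and $s=8\log n$. A union bound and the Borel–Cantelli lemma give $\|\eta_i\|^2\le Cw_i\log^2n$ for all $i\le n$, almost surely for large $n$.

In the same sense, $N_i\ge nF_{\mathcal X_i}(h)/(24\log n)$ for all $i\le n$. This is trivial when the right side is at most one. Otherwise its conditional failure probability is at most $n^{-3}$, by the binomial Chernoff bound. With (8.2), we get

$$Q:=\frac1n\sum_i\|\eta_i\|^2\le\frac{C\log^3n}{n}\sum_i\min\Big\{1,\frac1{nF_{\mathcal X_i}(h)}\Big\}.$$

By Hoeffding's inequality, the average of these minima is eventually at most $\nu_n(h)+(\log n/n)^{1/2}$. Since $1/n\le F_0(h)=O(h^4)$, we obtain $Q\le h^{2-o(1)}$ almost surely. Finally, (8.1) and the Cauchy–Schwarz inequality give $\|\widehat\Gamma_h-\Gamma_n\|_2\le C(h+Q^{1/2}+Q)$. $\square$

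**Proof of Theorem 5.** By Lemmas 1(a) and 2(a),

$$m(16h)+D(16h)\le\phi(4h)+D(4h)=\phi(h).$$

Taking $\theta=1/2$ in (8.14) gives

$$\nu_n(16h)\le(nF_0(h))^{-1/2}\le(nF_\chi(h))^{-1/2}.$$

Combine this with $\kappa_n\le C\nu_n$ and (3.1), using $P(d(\mathcal X_1,\mathcal X_2)\le32h)\le F_0(32h)\le Ch^2$. $\square$

**Proof of Corollary 1.** Suppose that unit eigenfunctions $\widehat e$ converge to $e$ in probability. Pass to the limit in $\widehat\Gamma_h\widehat e=\langle\widehat\Gamma_h\widehat e,\widehat e\rangle\widehat e$ along the subsequence of Theorem 2(i). Then $e$ is an eigenfunction of $\Gamma+\Sigma$, and hence of $\Sigma$. This is a contradiction. $\square$

**Proof of Corollary 2.** At the balanced bandwidth, (1.2) says that $\|\widehat\Gamma_h-\Gamma_n\|_\infty=o(b)$ almost surely. The requirement in (i) gives $b^{1+\alpha}=o(h)$, so $b=o(h^{1/2})$, and Theorem 4(i) applies with $a=1/2$. Part (ii) follows from Theorem 4(iii). $\square$
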